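# Competing with the Best Co-clustering of Co-occurrence Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the clustering that best predicts co-occurrence data is NP-hard. We show that its predictive performance can nevertheless be attained in polynomial time (in exact real arithmetic), by a predictor that is not itself a clustering. Consider any sequence of $N$ pairs from an $n_1\times n_2$ table, with $N$ known, and let $n=n_1+n_2$. Our deterministic algorithm predicts the column of each pair from its row. Its total logarithmic loss exceeds that of the best model with $m$ hard clusters by $O(mn\ln^3(n+N))$, simultaneously for all $m$.

For i.i.d. samples from an arbitrary distribution we obtain a high-probability oracle inequality with leading constant one and remainder $\tilde O(mn/N)$. For models that cluster either the rows or the columns, this remainder is minimax optimal up to logarithmic factors when $m\le\min(n_1,n_2)$ and $N\ge mn$.

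Both results hold for every model whose entrywise square root is close to a matrix of low rank. In particular, the same algorithm has regret $n\cdot\mathrm{polylog}(n+N)$ against mixed-membership models with any fixed number of components.

**Keywords:** co-clustering, density estimation, individual sequences, matrix tri-factorization, improper learning

## 1. Introduction

Seldin and Tishby (2010) proposed to judge a clustering by the predictions it makes. For co-occurrence data, such as words and documents, this means the logarithmic loss on new pairs. They bounded this loss for every co-clustering, which gave a statistical foundation to the objective of Dhillon et al. (2003).

Their analysis says how well a given clustering predicts, but it does not provide an efficient way to predict as well as the best one. Maximizing the information that clusters retain is NP-hard (Mumey and Gedeon, 2003), and their algorithm finds a local optimum. Their remainder term decays as $N^{-1/2}$. They also leave open the design of a density estimation algorithm for mixed memberships.

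If prediction is the goal, the predictor need not be a clustering. A Bayesian mixture of all clusterings, for example, has regret logarithmic in $N$, but it is a sum of exponentially many terms. We ask whether such a guarantee is available in polynomial time, with no assumptions on the data.

We show that it is. A single algorithm competes with hard clusterings of all sizes on every data sequence, at a cost of $\tilde O(n_1+n_2)$ nats per cluster in total. Here $\tilde O$ hides logarithmic factors. The clusters need not be separated or balanced, probabilities may be arbitrarily small, and the data need not come from a clustering. To our knowledge, no earlier polynomial-time method has this guarantee, even for i.i.d. data.

The proof rests on three observations.

1. The square root of a clustered probability matrix has low rank. In square-root coordinates the logarithmic loss supplies a fixed amount of Euclidean curvature.
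2. Gradients in these coordinates are large at rare outcomes. Adding the right amount of probability to each outcome cancels their second-order cost.
3. Rows are observed at different speeds, so each must be repeatedly recentered at its own past predictions. If the centers lie in a common, slowly growing subspace, the curvature pays for every unnecessary dimension of that subspace.

Section 2 states and proves the general bounds. Section 3 applies them to co-clustering and gives a lower bound. Section 4 treats mixed memberships and embeddings. Section 5 discusses earlier work.

## 2. Prediction Bounds in Terms of Root Rank

### 2.1 Sequential Predictors and Root Rank

Let $\mathcal X$ and $\mathcal Y$ be finite sets of rows and columns, of sizes $n_1$ and $n_2$. In round $t=1,\dots,N$ the predictor receives $x_t$, announces a distribution $q_t(\cdot|x_t)$ on $\mathcal Y$, and then receives $y_t$. The horizon $N$ is known.

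We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a conditional distribution $v(y|x)$ define the unit vectors
$$u_x=\big(\sqrt{v(y|x)}\big)_{y\in\mathcal Y}.$$
The *root rank* $r_N(v)$ is the least $r\ge1$ such that all the $u_x$ lie within distance $N^{-1/2}$ of one $r$-dimensional linear subspace. Throughout,
$$\ell=\lceil 10\ln(n_1+n_2+N)\rceil,\qquad \bar n=n_1\ell+n_2 .$$
Running time is measured in exact real arithmetic. As usual, a symmetric eigendecomposition of order $k$ counts as $O(k^3)$ operations.

### 2.2 Main Theorems

**Theorem 1 (Regret on individual sequences)** *Algorithm 1 is deterministic and takes $O(\bar n^3)$ operations per round. For every sequence $(x_t,y_t)_{t\le N}$ and every conditional distribution $v$,*
$$\sum_{t=1}^N\ln\frac{v(y_t|x_t)}{q_t(y_t|x_t)}\le 3000\,r_N(v)\,\bar n\,\ell^2 .$$

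**Theorem 2 (Density estimation)** *Let $p$ be any distribution on $\mathcal X\times\mathcal Y$. From $N$ i.i.d. samples one can compute a distribution $\hat q$ in $O(N\bar n^3)$ operations with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all conditional distributions $v$ satisfy*
$$-\mathbb E_p\ln\hat q(X,Y)\le H(X)-\mathbb E_p\ln v(Y|X)+\varepsilon(r_N(v)),$$
*where*
$$\varepsilon(r)=\frac{6000\,r\,\bar n\,\ell^2+8\ell\ln(2/\delta)}{N}.$$

*Remarks:*

1. Neither algorithm is given a rank or a trade-off parameter, so the model order does not have to be selected.
2. Theorem 1 allows $x_{t+1}=y_t$. It therefore applies to next-word prediction on an arbitrary text.
3. The loss of $v$ has coefficient one in both theorems. This matters when no simple model fits the data well.

The proof uses three lemmas, one for each observation in the introduction.

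### 2.3 The Algorithm

Divide the occurrences of each row $x$ into consecutive *phases* $i=(x,j)$, where $j=0,\dots,\ell-1$. The length and step size of phase $i$ are
$$N_i=2^j\ell,\qquad \alpha_i=\frac{2^{-j/2}}{8\sqrt{\bar n}}.$$
Since $2^\ell>N$, no row runs out of phases. Put
$$\gamma=\sqrt{\bar n\ell},\qquad\theta=260\gamma .$$

The algorithm maintains a symmetric $\bar n\times\bar n$ matrix $H$, whose coordinates are the phases and the columns. Vectors indexed by $\mathcal Y$ are padded with zeros when needed, and $I_{\mathcal Y}$ is the projection on the column coordinates. The algorithm also maintains a matrix $\Sigma$ and an orthogonal projection $P$ on $\mathbb R^{\mathcal Y}$, and a center $c_i\in\mathbb R^{\mathcal Y}$ for each phase.

---

**Algorithm 1.** Initialize $H=0$, $\Sigma=0$, $P=0$, and $c_{(x,0)}=0$ for all $x$. In round $t$:

1. Receive $x_t$. Let $i$ be its current phase, $\alpha=\alpha_i$, and $\Omega=\exp(H)$.
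2. For $y\in\mathcal Y$ set
$$W(y)=c_i(y)+\alpha\,\Omega_{iy},\qquad A(y)=4\alpha^2(\Omega_{ii}+\Omega_{yy}),$$
and write $|A|=\sum_yA(y)$.
3. Set $\mu=\max\{1,\|W\|,|A|/2\}$, $w=W/\mu$, and
$$z(y)=\sqrt{\max\{w(y),0\}^2+A(y)/\mu+4\alpha^2}.$$
Predict $q_t(y|x_t)=z(y)^2/\|z\|^2$.
4. Receive $y_t$ and set $\xi=e_{y_t}/z(y_t)-w$. Replace $H$ by $H+J-K$, where
$$J=\alpha(e_i\xi^\top+\xi e_i^\top),\qquad K=16\alpha^2(n_2e_ie_i^\top+I_{\mathcal Y}).$$
5. Record $Pw$. If phase $i=(x,j)$ is now complete, let $c_{(x,j+1)}$ be the mean of the vectors recorded during it.
6. Add $ww^\top$ to $\Sigma$. If the top eigenvalue of $(I-P)\Sigma(I-P)$ exceeds $\theta^2$, take a corresponding unit eigenvector $b$ and add $bb^\top$ to $P$.

---

A round requires two eigendecompositions, which gives the stated running time. A subscript $t$ denotes the value in round $t$. For $H,\Sigma,P$ it denotes the value after the update. Note that $\|w_t\|\le1$ and $\|c_i\|\le1$.

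We record three numerical facts. With $T=n_1+n_2+N$ we have $\ell\ge11$ and $T\le e^{\ell/10}$, and hence
$$46\sqrt\ell\,T^{3/2}\le e^\ell,\qquad 16\ell T^2\le e^\ell,\qquad 1+\log_2T\le\ell/4. \tag{1}$$

### 2.4 Linearization of the Logarithmic Loss

Fix $v$ and define
$$R_t=2\left(\frac{u_{x_t}(y_t)}{z_t(y_t)}-1\right)+\|z_t\|^2-1 .$$
Two applications of $\ln a\le a-1$ give
$$\ln\frac{v(y_t|x_t)}{q_t(y_t|x_t)}=2\ln\frac{u_{x_t}(y_t)}{z_t(y_t)}+\ln\|z_t\|^2\le R_t. \tag{2}$$

**Lemma 3** *In each round, with $u=u_{x_t}$ and $y=y_t$,*
$$R_t\le2\langle u-W,\xi\rangle-\|u-w\|^2-\frac{A(y)}{z(y)^2}+|A|+4\alpha^2n_2 .$$

**Proof** Put $g=2-2\|w\|^2-|A|/\mu$. Since $\|u\|=1$,
$$\frac{2u(y)}{z(y)}=2\langle u,\xi\rangle+2\langle u,w\rangle=2\langle u,\xi\rangle+1+\|w\|^2-\|u-w\|^2 .$$
Also $\|z\|^2\le\|w\|^2+|A|/\mu+4\alpha^2n_2$. Therefore
$$R_t\le2\langle u,\xi\rangle-\|u-w\|^2-g+4\alpha^2n_2. \tag{3}$$

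Let $a=\max\{w(y),0\}/z(y)$. By the definition of $z$,
$$\frac{2w(y)}{z(y)}+\frac{A(y)}{\mu z(y)^2}\le2a+1-a^2\le2 .$$
Subtract $2\|w\|^2+|A|/\mu$ from both sides and multiply by $\mu$:
$$2\langle W,\xi\rangle+\frac{A(y)}{z(y)^2}-|A|\le\mu g. \tag{4}$$

If $\mu>1$, then $\|w\|=1$ or $|A|/\mu=2$, so $g\le0$. Thus $\mu g\le g$ in all cases. Substituting (4) into (3) proves the lemma. ∎

### 2.5 The Matrix Potential

Let $M$ have one row $\sqrt{N_i}\,(u_x-c_i)$ for each phase $i=(x,j)$ that contains at least one round. At most $N$ of these phases have $j=0$. Each of the others is twice as long as its completed predecessor. Over these phases we therefore have
$$\sum_iN_i\le N\ell+2N\le2N\ell. \tag{5}$$
Define $F\ge0$ by $F^2=\sum_t\|u_{x_t}-w_t\|^2$.

**Lemma 4** $\ \sum_tR_t\le20\gamma\|M\|_*-F^2+\gamma^2$.

**Proof** Let $\Psi_t=\operatorname{tr}\exp(H_t)$ and consider one round. We have $\|K\|=16\alpha^2n_2\le1/4$. Since $z\ge2\alpha$, we also have $\|J\|=\alpha\|\xi\|\le\frac12+\alpha\le1$. Using $e^a\le1+a+a^2$ for $a\le1$, and $(J-K)^2\preceq2J^2+2K^2$, we obtain
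$$\exp(J-K)\preceq I+J+2J^2-K/2 .$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric $B,B'$. It gives
$$\Psi_t-\Psi_{t-1}\le\operatorname{tr}\big(\Omega(J+2J^2-K/2)\big).$$
Here $\operatorname{tr}(\Omega J)=2\langle W-c_i,\xi\rangle$ and $\operatorname{tr}(\Omega K)/2=2|A|$. Moreover, with $y=y_t$,
$$J^2=\alpha^2\big(\|\xi\|^2e_ie_i^\top+\xi\xi^\top\big)\preceq2\alpha^2\left(\frac{e_ie_i^\top+e_ye_y^\top}{z(y)^2}+e_ie_i^\top+I_{\mathcal Y}\right).$$
So $2\operatorname{tr}(\Omega J^2)\le A(y)/z(y)^2+|A|$, and
$$\Psi_t-\Psi_{t-1}\le2\langle W-c_i,\xi\rangle+\frac{A(y)}{z(y)^2}-|A| .$$
When we add this to Lemma 3, all terms involving $A$ cancel:
$$R_t+\Psi_t-\Psi_{t-1}\le2\langle u_{x_t}-c_i,\xi_t\rangle-\|u_{x_t}-w_t\|^2+4\alpha^2n_2. \tag{6}$$

We now sum over rounds. The squared step sizes sum to at most $\ell/(64\bar n)$ within a phase, and hence to at most $\ell/64$ overall. It follows that
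$$\sum_tK_t\preceq\frac\ell4I,\qquad \Psi_0+\sum_t4\alpha_t^2n_2\le\bar n+\frac{n_2\ell}{16}\le\gamma^2 .$$

Let $S$ have rows $\alpha_i\sum_{t\in i}\xi_t$, indexed like those of $M$. The top eigenvalue of $\sum_tJ_t$ is $\|S\|$, so $\Psi_N\ge e^{\|S\|-\ell/4}$. Since $1/\alpha_i=8\gamma\sqrt{N_i}/\ell$, the inner-product terms in (6) sum to
$$\frac{16\gamma}{\ell}\langle M,S\rangle\le\beta\|S\|,\qquad\text{where }\beta=\frac{16\gamma}{\ell}\|M\|_* .$$
Consequently
$$\sum_tR_t\le\beta\|S\|-e^{\|S\|-\ell/4}-F^2+\gamma^2 .$$

This proves the lemma if $\beta=0$. Otherwise, maximizing over $\|S\|$ bounds the first two terms by $\beta(\ell/4+\ln\beta)$. By (5), $\|M\|_*\le\sqrt{n_2}\|M\|_F\le2\sqrt{2N\ell n_2}$. By (1), this gives $\beta\le46\sqrt{\bar nn_2N}\le e^\ell$. The two terms are therefore at most $\frac54\beta\ell=20\gamma\|M\|_*$. ∎

### 2.6 The Subspace of Centers

Let $k$ be the rank of $P_N$, and let $\rho_t=(I-P_{t-1})w_t$.

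**Lemma 5** *We have $\sum_t\rho_t\rho_t^\top\preceq(\theta^2+1)I$ and $k\le\log_2\det(I+\Sigma_N/\theta^2)$.*

**Proof** Put $D_t=(I-P_t)\Sigma_t(I-P_t)$. The matrix examined in step 6 is $D'_t=D_{t-1}+\rho_t\rho_t^\top$.

Suppose $\|D_{t-1}\|\le\theta^2$. By interlacing, only the top eigenvalue $\lambda$ of $D'_t$ can exceed $\theta^2$, and $\lambda\le\theta^2+1$. If it does, its eigenvector $b$ is orthogonal to the range of $P_{t-1}$, and $D_t=D'_t-\lambda bb^\top$. Otherwise $D_t=D'_t$. By induction, $\|D_t\|\le\theta^2$ for all $t$.

Let $b_1,\dots,b_k$ be the added vectors in order, with eigenvalues $\lambda_1,\dots,\lambda_k$. Telescoping gives
$$\sum_t\rho_t\rho_t^\top=D_N+\sum_{j=1}^k\lambda_jb_jb_j^\top .$$
The terms on the right have mutually orthogonal ranges, which proves the first claim.

For the second claim, suppose $b_j$ was added in round $t$, and let $a\in\operatorname{span}(b_{j+1},\dots,b_k)$. Both $b_j$ and $a$ lie in the kernel of $P_{t-1}$, and $a\perp b_j$. Hence
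$$(b_j+a)^\top\Sigma_N(b_j+a)\ge(b_j+a)^\top D'_t(b_j+a)=\lambda_j+a^\top D'_ta\ge\theta^2 .$$
In the inner product defined by $I+\Sigma_N/\theta^2$, each $b_j$ thus has squared distance at least $2$ from the span of its successors. So the Gram determinant of $b_1,\dots,b_k$ in this inner product is at least $2^k$.

This Gram matrix is a compression of $I+\Sigma_N/\theta^2$, all of whose eigenvalues are at least $1$. By interlacing, its determinant is at most $\det(I+\Sigma_N/\theta^2)$. ∎

### 2.7 Proof of the Regret Bound

**Proof of Theorem 1** Let $r=r_N(v)$, and let $L$ be a subspace as in the definition of root rank. Let $\Pi$ project on the sum of $L$ and the range of $P_N$. Its rank is at most $s=r+k$. We bound $M(I-\Pi)$ and $M\Pi$ separately.

Every center lies in the range of $\Pi$, and $\|(I-\Pi)u_x\|\le N^{-1/2}$. By (5),
$$\|M(I-\Pi)\|_*\le\sqrt{n_2}\sqrt{2\ell}\le\sqrt2\,\gamma .$$

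Next let $i=(x,j)$ with $j\ge1$, and let $i'=(x,j-1)$. By step 5, row $i$ of $M$ equals
$$\sqrt{2/N_{i'}}\,\sum_{t\in i'}\big(\rho_t+(u_{x_t}-w_t)\big).$$
Hence $M=\sqrt2\,B(E_1+E_2)+M_0$, where:

- the rows of $B$ are zero or are normalized indicators of disjoint phases, so $\|B\|\le1$;
- $E_1$ has rows $\rho_t$, so $\|E_1\|\le\sqrt2\,\theta$ by Lemma 5;
- $E_2$ has rows $u_{x_t}-w_t$, so $\|E_2\|_F=F$;
- $M_0$ contains the rows of $M$ with $j=0$ and is zero elsewhere, so $\|M_0\|_F\le\sqrt{n_1\ell}\le\gamma$.

For a matrix of rank at most $s$, the nuclear norm is at most $s$ times the operator norm and at most $\sqrt s$ times the Frobenius norm. Therefore
$$\|M\Pi\|_*\le2s\theta+\sqrt{2s}\,F+s\gamma .$$
Insert both bounds into Lemma 4. Using $20\gamma\sqrt{2s}\,F\le F^2/2+400s\gamma^2$, $\theta=260\gamma$ and $s\ge1$, we get
$$\sum_tR_t\le10850\,(r+k)\gamma^2-F^2/2. \tag{7}$$

It remains to bound $k$. The matrix with rows $w_t$ is within Frobenius distance $F+1$ of a matrix with rows in $L$. So the eigenvalues of $\Sigma_N$ after the first $r$ sum to at most $(F+1)^2$. Each of the first $r$ is at most $N$. Lemma 5 now gives
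$$k\le r\log_2(1+N)+\frac{3(F^2+1)}{\theta^2}.$$
Since $3\cdot10850/260^2<1/2$, the negative term in (7) absorbs the dependence on $F$. With (1), we conclude that
$$\sum_tR_t\le\frac{10850}4\,r\gamma^2\ell+\frac12\le3000\,r\,\bar n\,\ell^2. \tag{8}$$
The theorem follows from (2). ∎

### 2.8 From Sequential Prediction to a Density Estimator

Run Algorithm 1 on the sample. Let $q_t(\cdot|x)$ be the prediction it would make in round $t$ if the row were $x$, and put $\bar q=\frac1N\sum_tq_t$. All these predictions are read from the same matrix $\Omega$.

Run a second copy with a single row and with outcomes $x_1,\dots,x_N$, and let $\bar q_0$ be its average prediction. The estimator is $\hat q(x,y)=\bar q_0(x)\,\bar q(y|x)$.

**Proof of Theorem 2** The right side of the claimed inequality does not depend on the sample. It is therefore enough to treat a fixed $v$ and then pass to a minimizing sequence. We may assume that $v$ is positive on the support of $p$.

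Let $\psi(f)=2(e^{f/2}-1)$ and $\kappa=1/(2\ell)$. We claim that
$$e^{-\kappa\psi(f)}\le1-\kappa f\qquad\text{for all }f\le\ell. \tag{9}$$
For $0\le f\le\ell$, use $\ln(1-\kappa f)\ge-\kappa f-\kappa^2f^2$ and $\psi(f)\ge f+f^2/4$. For $f=-a<0$, the claim reads $2\kappa(1-e^{-a/2})\le\ln(1+\kappa a)$. Both sides vanish at $a=0$, and their derivatives satisfy $\kappa e^{-a/2}\le\kappa/(1+\kappa a)$.

Put $f_t=\ln\big(v(y_t|x_t)/z_t(y_t)^2\big)$ and $g_t=\ln\|z_t\|^2$. Every phase that can be reached has $2^j\le N$, so $z_t^2\ge1/(16\bar nN)$. Also $\|z_t\|^2\le4$. By (1), both $f_t$ and $g_t$ are at most $\ell$.

We have $R_t=\psi(f_t)+e^{g_t}-1\ge\psi(f_t)+\psi(g_t)$. Convexity of the exponential and (9) give
$$e^{-\kappa R_t/2}\le1-\frac\kappa2(f_t+g_t).$$
The conditional mean of $f_t+g_t$ given the past is $d_t=\mathbb E_p\ln\big(v(Y|X)/q_t(Y|X)\big)$. Hence $\exp\big(\frac\kappa2\sum_{t'\le t}(d_{t'}-R_{t'})\big)$ is a supermartingale. By Markov's inequality and (8), with probability at least $1-\delta/2$,
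$$\sum_td_t\le3000\,r_N(v)\,\bar n\,\ell^2+4\ell\ln(2/\delta).$$
By Jensen's inequality, the left side is at least $N\,\mathbb E_p\ln(v/\bar q)$.

Apply the same argument to the second copy. Its comparator is the marginal of $X$, which has root rank one, and its values of $\ell$ and $\bar n$ are no larger than those of the first copy. Adding the two bounds proves the theorem. ∎

## 3. Analysis of Co-clustering

A soft co-clustering consists of a channel from $X$ to $C_1\in\{1,\dots,m_1\}$ and a channel from $Y$ to $C_2\in\{1,\dots,m_2\}$, applied independently. All information quantities below refer to the true distribution $p$.

**Theorem 6**

*(a) On every sequence, and for every $m$, Algorithm 1 has regret at most $3000\,m\bar n\ell^2$ against every model $v(y|x)=b_{h(x)}(y)$, where $h:\mathcal X\to\{1,\dots,m\}$ and the $b_c$ are distributions on $\mathcal Y$.*

*(b) On the event of Theorem 2, all soft co-clusterings of all sizes satisfy*
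$$-\mathbb E_p\ln\hat q\le H(X)+H(Y)-I(C_1;Y)+\varepsilon(m_1), \tag{10}$$
$$-\mathbb E_p\ln\hat q\le H(X)+H(Y)-I(X;C_2)+\varepsilon(m_2), \tag{11}$$
$$-\mathbb E_p\ln\hat q\le H(X)+H(Y)-I(C_1;C_2)+\varepsilon(\min\{m_1,m_2\}). \tag{12}$$

**Theorem 7** *There is a constant $c>0$ with the following property. Let $n_1,n_2\ge2$, $m\le\min\{n_1,n_2\}$ and $N\ge m\max\{n_1,n_2\}$. For every estimator $\tilde q$, efficient or not, there is a distribution $p$ such that a hard clustering of its rows or of its columns into $m$ clusters retains all of $I(X;Y)$, and*
$$\mathbb E\,KL(p\|\tilde q)\ge c\,m(n_1+n_2)/N .$$

*Discussion:* For the distributions in Theorem 7, inequality (10) or (11) reads $KL(p\|\hat q)\le\varepsilon(m)$. For one-sided clustering, polynomial time therefore costs at most a logarithmic factor of order $\ell^3$ in the worst-case rate. Part (a) includes the class-based bigram models of Brown et al. (1992).

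Inequality (12) says that $\hat q$ attains, up to the remainder, the global optimum of the objective of Dhillon et al. (2003) under the true distribution. It can be compared with Theorem 12 of Seldin and Tishby (2010). Their bound can be computed from the sample, whereas ours is an oracle inequality. Their remainder is at least of order $\sqrt{n/N}$. Ours is $\tilde O(mn/N)$, which is smaller once $N$ exceeds $m^2n$ by logarithmic factors.

When both sides are clustered, exhaustive search has a better dependence on $m$ than (12). Luo and Gao (2024) give low-degree evidence that linear dependence on $m\le\sqrt n$ is unavoidable for efficient estimation in the related Bernoulli block model.

### 3.1 Proofs

**Proof of Theorem 6** In (a) the vectors $u_x$ take at most $m$ values, so $r_N(v)\le m$ and Theorem 1 applies.

For (10), note that $I(C_1;Y)$ is convex in the channel from $X$ to $C_1$. It is therefore maximized by a deterministic map $C_1=h(X)$. The model $v(y|x)=p(y|h(x))$ has root rank at most $m_1$ and expected loss $H(Y)-I(C_1;Y)$. Apply Theorem 2. Here and below, conditional distributions on events of probability zero are chosen arbitrarily.

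For (11) we may likewise take $C_2=h(Y)$. Put $v(y|x)=p(h(y)|x)\,p(y|h(y))$. Each $u_x$ is a linear combination of the at most $m_2$ vectors $\sqrt{p(\cdot|C_2=c)}$, because their supports are disjoint. The expected loss of $v$ is $H(C_2|X)+H(Y|C_2)=H(Y)-I(X;C_2)$.

Finally, (12) follows from (10), (11) and the data processing inequality. ∎

**Proof of Theorem 7** Consider all distributions supported on $m$ fixed rows if $n_2\ge n_1$, and on $m$ fixed columns otherwise. Giving these rows or columns distinct clusters retains all of $I(X;Y)$. The family is a full simplex on $D=m\max\{n_1,n_2\}$ points.

For $N\ge D\ge2$, the minimax expected $\ell_1$ error on this simplex is at least $c'\sqrt{D/N}$, with $c'>0$ universal. This is a standard consequence of Assouad's lemma; see also Han et al. (2015). Pinsker's and Jensen's inequalities give an expected KL divergence of at least $c'^2D/(2N)$. ∎

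## 4. Mixed Memberships and Matrix Tri-Factorization

Soft assignments can also be averaged inside the model. This gives the tri-factorization
$$q(x,y)=\sum_{c_1,c_2}q(c_1,c_2)\,q(x|c_1)\,q(y|c_2).$$
Its conditional distributions are mixtures of $\min\{m_1,m_2\}$ fixed distributions. Their square roots may span the whole space, but they lie close to a small subspace.

**Theorem 8**

*(a) Let $v(\cdot|x)=\sum_{c=1}^ma_x(c)\,b_c$, where $a_x$ and $b_c$ are probability vectors and each $a_x$ has at most $s\le m$ nonzero entries. Then*
$$r_N(v)\le\binom ms\big(1+\lceil\log_2(8sN)\rceil\big)^{2s}.$$

*(b) Let $v(y|x)=f(x)g(y)\exp\langle a_x,b_y\rangle$, where $f,g\ge0$, $a_x,b_y\in\mathbb R^s$ and $|\langle a_x,b_y\rangle|\le B$. Then*
$$r_N(v)\le\big(1+\lceil4B+\ln N\rceil\big)^s.$$

*Discussion:* Taking $s=m$ in (a) shows that Algorithm 1, unchanged, has regret $n\cdot\mathrm{polylog}(n+N)$ against the globally best tri-factorization of any fixed order. If each row belongs to a bounded number of clusters, the regret is polynomial in the total number of clusters. Part (b) covers softmax embeddings of fixed dimension with bounded scores. In both parts the power of the logarithm grows with $s$.

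**Proof** (a) Let $D=\lceil\log_2(8sN)\rceil$. Delete the weights that are at most $2^{-D}$, and call the resulting mixture $v'_x$. Since $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge 0$,
$$\|u_x-\sqrt{v'_x}\|^2\le s2^{-D}\le1/(8N).$$

Round each remaining weight up to a power of two. Group the rows by the resulting vector $\bar a$. There are at most $\binom ms(D+1)^s$ groups.

Fix a group and put $\bar v=\sum_c\bar a(c)b_c$. Then $\bar v/2\le v'_x\le\bar v$, and $\bar v$ has total mass at most $2$. On the support of $\bar v$,
$$\sqrt{v'_x}=\sqrt{\bar v}\,\sqrt{1-\tau},\qquad\tau=1-v'_x/\bar v\in[0,1/2].$$
The Taylor coefficients of $\sqrt{1-\tau}$ have absolute value at most one. Truncation at degree $D$ therefore adds an error of norm at most $\sqrt2\cdot2^{-D}$. The two errors sum to less than $N^{-1/2}$.

The truncated expression is a polynomial of degree at most $D$ in at most $s$ weights of $x$. Its vector coefficients depend only on the group. Each group thus contributes at most $(D+1)^s$ dimensions.

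(b) Let $D=\lceil4B+\ln N\rceil$, and replace $\exp(\langle a_x,b_y\rangle/2)$ in $u_x(y)$ by its Taylor polynomial of degree $D$. The relative error in each coordinate is at most
$$e^B\,\frac{(B/2)^{D+1}}{(D+1)!}\le e^B\Big(\frac{eB}{2(D+1)}\Big)^{D+1}\le e^{B-D-1}\le\frac1N .$$
The polynomial has at most $(D+1)^s$ monomials in $a_x$, which bounds the dimension. ∎

## 5. Related Work

**Low-rank probability matrices.** The closest result is that of Jain and Orlitsky (2020), following Huang et al. (2018). They learn a distribution of rank $r$ to $\ell_1$ error $\epsilon$ from $\tilde O(nr/\epsilon^2)$ samples in polynomial time. There the true distribution has low rank, and an $\ell_1$ guarantee does not give a fast rate for the logarithmic loss. Zhu et al. (2022) obtain KL bounds for low-rank Markov chains under bounds on the transition probabilities. Arora et al. (2012) learn topic models under a separability assumption.

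**Other losses.** Fast-rate oracle inequalities for squared loss and uniform sampling were proved by Koltchinskii et al. (2011) for matrices and by Foster and Risteski (2019) for tensors. Hazan et al. (2012) give efficient online matrix predictors for Lipschitz losses, with regret growing as $\sqrt N$.

**Techniques.** Several of our tools come from earlier work.

- Estimating the square root of a density goes back to Good and Gaskins (1971).
- The trace-exponential potential follows Tsuda et al. (2005) and Foster et al. (2018).
- Recentering at past predictions to exploit curvature appears in Hazan and Kale (2014) and in Cutkosky and Orabona (2018). The latter also reduce constrained to unconstrained learning, in the spirit of our step 3.
- The term $A$ is related in spirit to the leverage corrections of Jézéquel et al. (2022) for portfolio selection.
- Step 6 is the online PCA rule of Boutsidis et al. (2015) and Karnin and Liberty (2015), applied to the algorithm's own predictions.
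- Using slack in a regret bound to obtain high-probability guarantees follows van der Hoeven et al. (2023).

The steps specific to this paper are the cancellation in (6) and the bound on $\|M\|_*$ by the predictor's own distance from the comparator.

## 6. Discussion and Future Work

For co-occurrence data, the predictive view of clustering has a computational benefit as well as a conceptual one. The best clustering is hard to find, but its performance can be matched efficiently on every sequence. The analysis also points to an advantage of hard clusters: their rank does not grow when square roots are taken.

The results have limits. The predictor does not return a partition. Its constants are large, and we make no claim of practical speed. We do not treat the other task of Seldin and Tishby, the prediction of ratings under arbitrary sampling. It would be useful to remove the extra logarithmic factors and to sharpen the bound when one side of the table is much larger than the other.
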